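# An Elementary Proof of the Guarantees of Local Symplectic Surgery in Zero-Sum Continuous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Mazumdar, Jordan, and Sastry on local symplectic surgery: the stable equilibria of the limiting differential equation are exactly the differential Nash equilibria, its Jacobian has real spectrum at every equilibrium, and the noisy two-timescale iterates track it. We first obtain the statements about equilibria from one first-order expansion, which needs only a twice continuously differentiable cost. We then prove the tracking theorem with no appeal to the theory of stochastic approximation, and extend it from windows of a fixed number of steps to windows of a fixed duration. We conclude with an example showing that the second-moment bound on the noise, which the original proof also uses, cannot be weakened to the first-moment bound printed in the original assumptions.

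## 1. Introduction

Adversarial formulations of learning have made the computation of equilibria in nonconvex zero-sum games a routine task. Gradient methods are the natural tool, but they can be attracted to stationary points from which one of the players would prefer to move (Daskalakis and Panageas, 2018). Second-order information offers a remedy. Adolphs et al. (2019) exploit directions of extreme curvature, and Gupta et al. (2024) precondition the gradient and obtain local rates of convergence.

Our subject is the remedy of Mazumdar, Jordan, and Sastry (2019), hereafter MJS, known as local symplectic surgery (LSS). Their main result has two halves. The theorem of their Section 3 identifies the stable equilibria of an ordinary differential equation (ODE) with the differential Nash equilibria of the game. The theorem of their Section 4 says that the algorithm tracks this ODE. The first is proved by differentiating the vector field. The second is proved through a lemma on the fast variable, which rests on convergence to internally chain-transitive sets (Borkar, 2008), followed by two propositions on asymptotic pseudotrajectories (Benaïm, 1999).

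Recent work analyzes two-timescale recursions without this machinery. It does not cover LSS, however. Chandak (2025) assumes that the slow dynamics are contractive, and Vidyasagar (2026) assumes that they are globally exponentially stable. Either assumption excludes a game with two equilibria. The original proof is thus the simplest that we know of. Our comparisons are with its arXiv version, as we have not been able to consult the 2025 journal version.

We present a proof of both halves whose only ingredient beyond calculus, linear algebra, and basic existence and uniqueness for ODEs is the convergence of $L^2$-bounded martingales. For the first half the saving is modest. The original argument is already short, and its key identity, that the Jacobian is symmetrized at equilibria, remains the key identity here. We reach it without differentiating the Hessian, the regularizer, or a matrix inverse. For the second half we remove the lemma on the fast variable and all three imported results, leaving a proof of a few lines. We then recover that lemma, and a stronger tracking theorem, by applying one scalar inequality twice.

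The devices we use are known. Reducing the probabilistic part of the analysis to the convergence of a noise series is classical (Kushner and Clark, 1978; see also Karandikar and Rao, 2024), as is absorbing the tail of that series into the iterate (see, e.g., Delyon et al., 1999). Treating the fast variable before the slow one is due to Borkar (1997), and Konda and Tsitsiklis (2003) study linear iterations with slowly moving targets. The closest precedent for our Lemma 4 is Chandak (2025), who compares the fast iterate with its target at a denoised slow iterate, using an averaged noise in place of a tail. Our last step is the usual Gronwall comparison.

Section 2 fixes notation and explains how we read the original statements. Section 3 treats the limiting ODE, and Section 4 treats the algorithm. Section 5 discusses the scope of the results, and Appendix A contains the counter-example.

## 2. Preliminaries

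Let $f:\mathbb R^d\to\mathbb R$ be a function of $z=(x,y)$. One player minimizes $f$ over $x$ and the other maximizes it over $y$. Norms are Euclidean, or the associated operator norms. We write

$$
\omega=\begin{bmatrix}D_xf\\-D_yf\end{bmatrix},\qquad J=D\omega,\qquad S=\frac12\left(J+J^T\right)=\begin{bmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{bmatrix}.
$$

The off-diagonal blocks of $S$ vanish by the symmetry of mixed partial derivatives. We use the two equilibrium concepts of MJS, the first of which is due to Ratliff et al. (2013).

**Definition.** A point $z$ is a *differential Nash equilibrium* if $\omega(z)=0$, $D^2_{xx}f(z)\succ0$, and $D^2_{yy}f(z)\prec0$. Equivalently, $\omega(z)=0$ and $S(z)\succ0$.

**Definition.** A *critical point* of $\dot z=-g(z)$ is a zero of $g$. It is a *locally asymptotically stable equilibrium* (LASE) if every eigenvalue of $Dg$ at that point has positive real part.

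### 2.1 Issues with the printed statements

Three points in MJS need comment.

1. The hypothesis of our Theorem 1, that the adjustment never equals $-\omega(z)$, is printed for all $z$. Read literally, it excludes every game with a critical point, since both sides vanish there. We impose it only where $\omega(z)\ne0$, which is weaker and is evidently what was intended.

2. The displayed noisy recursion differs from the definition of the algorithm by a factor $1/2$ and a sign, and the formula for the target of the fast variable lacks a factor $J^T$. We follow the definitions of the ODE and the algorithm. The proof of Theorem 3 applies unchanged to the recursion as displayed.

3. The noise assumption is printed with first moments, whereas the results invoked in the proof require second moments. We assume second moments. With first moments alone the tracking theorem is false, as Appendix A shows.

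## 3. Analyzing the limiting differential equation

In this section we characterize the equilibria of the flow underlying LSS.

**Assumption 1 (Regularity).** The cost $f$ is $\mathcal C^2$, and $J$ is invertible at every zero of $\omega$. The regularizer $\lambda:\mathbb R^d\to[0,\infty)$ is continuous and vanishes exactly at the zeros of $\omega$.

This follows from the assumptions of MJS, which include $f\in\mathcal C^3$, $\lambda\in\mathcal C^2$, and hyperbolicity of the zeros of $\omega$. Define the following functions of $z$:

$$
Q=J^TJ+\lambda I,\qquad v^*=Q^{-1}J^T\omega,\qquad h=\frac12\left(\omega+J^Tv^*\right).
$$

At each point either $\lambda>0$ or $J$ is invertible, so $Q\succ0$ everywhere. The limiting ODE is $\dot z=-h(z)$. Its behavior is explained by one observation: near a critical point, $v^*$ is to first order the displacement from that point.

**Theorem 1 (MJS, Section 3).** *Let Assumption 1 hold, and suppose that $J^T(z)v^*(z)\ne-\omega(z)$ whenever $\omega(z)\neq0$. Then:*

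- *$z$ is a LASE of $\dot z=-h(z)$ if and only if it is a differential Nash equilibrium.*
- *At every zero of $h$, the Jacobian of $h$ has real eigenvalues.*

**Proof.** The field $h$ vanishes at the zeros of $\omega$ and, by hypothesis, nowhere else. Fix such a zero $z$, write $J_0=J(z)$, and let $u\to0$. Then $\omega(z+u)=J_0u+o(\|u\|)$, while by continuity $(Q^{-1}J^T)(z+u)\to(J_0^TJ_0)^{-1}J_0^T=J_0^{-1}$. Hence

$$
v^*(z+u)=u+o(\|u\|),\qquad h(z+u)=\frac12\left(J_0u+J_0^Tu\right)+o(\|u\|).
$$

Thus $Dh(z)=S(z)$. This matrix is symmetric, so its eigenvalues are real, and they are all positive exactly when $S(z)\succ0$. ∎

Only $\omega$ was differentiated. For the same reason, the expansion is unchanged if the adjustment $J^Tv^*$ is multiplied by any continuous damping function equal to one at the zeros of $\omega$.

## 4. Two-timescale approximation

LSS avoids inverting $Q$ by estimating $v^*$ with a second iterate:

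$$
\begin{aligned}
z_{n+1}&=z_n-a_n\left[h_1(z_n,v_n)+M^z_{n+1}\right],\\
v_{n+1}&=v_n-b_n\left[h_2(z_n,v_n)+M^v_{n+1}\right],
\end{aligned}\tag{1}
$$

where

$$
\begin{aligned}
h_1(z,v)&=\tfrac12\left(\omega(z)+J^T(z)v\right),\\
h_2(z,v)&=Q(z)v-J^T(z)\omega(z)=Q(z)\left(v-v^*(z)\right).
\end{aligned}
$$

Throughout this section we take $f\in\mathcal C^3$ and $\lambda\in\mathcal C^1$, as the assumptions of MJS allow. Then $v^*$ and $h$ are $\mathcal C^1$, and hence Lipschitz on every ball.

**Assumption 2 (Step sizes).** The positive numbers $a_n,b_n$ satisfy $\sum a_n=\sum b_n=\infty$, $\sum(a_n^2+b_n^2)<\infty$, and $a_n/b_n\to0$.

**Assumption 3 (Noise).** Let $\mathcal F_n$ be generated by $z_0$, $v_0$, and the noise up to index $n$. Both $M^z_{n+1}$ and $M^v_{n+1}$ have mean zero given $\mathcal F_n$. For each $R>0$, with $\chi_n^R$ the indicator of $\{\|z_n\|+\|v_n\|\le R\}$,

$$
\sup_n\ \mathbb E\left[\chi^R_n\left(\|M^z_{n+1}\|^2+\|M^v_{n+1}\|^2\right)\right]<\infty.
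$$

The last condition holds if the second moments are bounded, or if the conditional second moments are at most $c(1+\|z_n\|)^2$. No independence between the two noise sequences is required.

As in MJS, we work on the event $\mathcal E=\{\sup_n(\|z_n\|+\|v_n\|)<\infty\}$. The only probability theory we need is that a martingale bounded in $L^2$ converges almost surely (Williams, 1991, Section 12.1).

**Lemma 2.** *Under Assumptions 1–3, the series $\sum a_nM^z_{n+1}$ and $\sum b_nM^v_{n+1}$ converge almost surely on $\mathcal E$.*

**Proof.** For each positive integer $R$, the partial sums of $\sum a_n\chi_n^RM^z_{n+1}$ and $\sum b_n\chi^R_nM^v_{n+1}$ are martingales. Their increments have summable second moments, so they are bounded in $L^2$ and converge almost surely. On $\mathcal E$, some integer $R$ has $\chi^R_n=1$ for all $n$. ∎

In the remaining proofs we fix a sample path in $\mathcal E$ on which both series converge. Constants may depend on this path. Let $t_n=\sum_{i<n}a_i$, and let $z(t,s,w)$ be the value at time $t$ of the solution of $\dot z=-h(z)$ that equals $w$ at time $s$.

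**Theorem 3 (MJS, Section 4).** *Under Assumptions 1–3, almost surely on $\mathcal E$, for every integer $K>0$,*

$$
\lim_{n\to\infty}\ \max_{0\le k\le K}\ \|z_{n+k}-z(t_{n+k},t_n,z_n)\|=0.
$$

**Proof.** We show that both terms are close to $z_n$. The sequence $h_1(z_n,v_n)$ is bounded, $a_n\to0$, and $a_nM^z_{n+1}\to0$ by Lemma 2. Hence $z_{n+1}-z_n\to0$, and so $\max_{0\le k\le K}\|z_{n+k}-z_n\|\to0$.

Let $C$ bound $\|h\|$ within distance one of the iterates, and put $\varepsilon_n=C(t_{n+K}-t_n)$, which tends to zero. Once $\varepsilon_n<1$, the solution started at $z_n$ exists up to time $t_{n+K}$ and stays within $\varepsilon_n$ of $z_n$. The triangle inequality gives the claim. ∎

This completes the proof of the two theorems of MJS.

### 4.1 Long-term behavior of the iterates

Theorem 3 is easy because $K$ steps span a vanishing amount of time. The results that MJS invoke are designed to give more, namely tracking over any fixed duration, and it is this property that ties the algorithm to its ODE. We now prove it as well, together with their lemma on the fast variable.

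We first remove the noise by setting

$$
\bar z_n=z_n-\sum_{k\ge n}a_kM^z_{k+1},\qquad \bar v_n=v_n-\sum_{k\ge n}b_kM^v_{k+1}.
$$

By Lemma 2, $\bar z_n-z_n\to0$ and $\bar v_n-v_n\to0$. The recursion (1) becomes

$$
\bar z_{n+1}=\bar z_n-a_nh_1(z_n,v_n),\qquad \bar v_{n+1}=\bar v_n-b_nQ(z_n)\left(v_n-v^*(z_n)\right).\tag{2}
$$

Let $B$ be a closed ball containing every $z_n$ and $\bar z_n$.

Both timescales are governed by the same scalar inequality. Suppose that $c\ne0$ and that, for $k\ge n$, we have $1+c\gamma_k\ge0$ and $u_{k+1}\le(1+c\gamma_k)u_k+\delta\gamma_k$. Adding $\delta/c$ to both sides and iterating gives

$$
u_m+\frac\delta c\le\left(u_n+\frac\delta c\right)\prod_{k=n}^{m-1}(1+c\gamma_k),\qquad m\ge n.\tag{3}
$$

We use this with $c<0$ for the fast variable and with $c>0$ for the slow one.

**Lemma 4.** *Under Assumptions 1–3, $v_n-v^*(z_n)\to0$ almost surely on $\mathcal E$.*

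**Proof.** Put $e_n=\bar v_n-v^*(\bar z_n)$. Since $v^*$ is Lipschitz on $B$ and $h_1(z_n,v_n)$ is bounded,

$$
v_n-v^*(z_n)=e_n+o(1),\qquad v^*(\bar z_{n+1})-v^*(\bar z_n)=O(a_n)=o(b_n).
$$

Substituting into (2) gives

$$
e_{n+1}=\left(I-b_nQ(z_n)\right)e_n+o(b_n).
$$

By compactness, the eigenvalues of the symmetric matrices $Q(z)$, $z\in B$, lie in an interval $[\mu,\mu']$ with $\mu>0$. Fix $\delta>0$. For all large $k$ we have $\mu'b_k\le1$ and

$$
\|e_{k+1}\|\le(1-\mu b_k)\|e_k\|+\delta b_k.
$$

Apply (3) with $c=-\mu$ and $\gamma_k=b_k$. The product tends to zero because $\sum b_k=\infty$, so $\limsup\|e_m\|\le\delta/\mu$. Since $\delta$ was arbitrary, $e_n\to0$. ∎

**Theorem 5.** *Under Assumptions 1–3, the following holds almost surely on $\mathcal E$ for every $T>0$. The solution $z(\cdot,t_n,z_n)$ exists on $[t_n,t_n+T]$ for all large $n$, and*

$$
\lim_{n\to\infty}\ \max_{m:\ t_n\le t_m\le t_n+T}\ \|z_m-z(t_m,t_n,z_n)\|=0.
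$$

**Proof.** By (2), $\bar z_{k+1}=\bar z_k-a_k\left(h(\bar z_k)+r_k\right)$, where

$$
r_k=h(z_k)-h(\bar z_k)+\tfrac12J^T(z_k)\left(v_k-v^*(z_k)\right).
$$

Lemma 4 and $\bar z_k-z_k\to0$ give $r_k\to0$.

Let $B'$ be $B$ with its radius increased by one. Multiplying $h$ by a smooth compactly supported cutoff gives a field $\tilde h$ that equals $h$ on $B'$ and, for some $L>0$, is bounded by $L$ and $L$-Lipschitz. Given $n$, let $\zeta$ solve $\dot\zeta=-\tilde h(\zeta)$ with $\zeta(t_n)=z_n$. Its speed is at most $L$, so

$$
\|\zeta(t_{k+1})-\zeta(t_k)+a_k\tilde h(\zeta(t_k))\|\le L^2a_k^2.
$$

For $k\ge n$, the distances $u_k=\|\bar z_k-\zeta(t_k)\|$ therefore satisfy

$$
u_{k+1}\le(1+La_k)u_k+\delta_na_k,\qquad \delta_n=\sup_{j\ge n}\left(\|r_j\|+L^2a_j\right)\to0.
$$

Apply (3) with $c=L$ and $\gamma_k=a_k$. For $t_n\le t_m\le t_n+T$, it gives

$$
\|z_m-\zeta(t_m)\|\le\|z_m-\bar z_m\|+\left(\|\bar z_n-z_n\|+\delta_n/L\right)e^{LT}.
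$$

The right side tends to zero as $n\to\infty$, uniformly in $m\ge n$. Since $z_m\in B$ and $\zeta$ moves by at most $La_m$ during $[t_m,t_{m+1}]$, for large $n$ the curve $\zeta$ stays in $B'$ throughout $[t_n,t_n+T]$. There it solves the original ODE, so it equals $z(\cdot,t_n,z_n)$. ∎

## 5. Discussion

We have derived the guarantees of LSS from two properties of the auxiliary variable. Its target $v^*$ is, to first order, the displacement from a nearby critical point, and this determines the stability of equilibria. Its update is affine with a positive definite matrix, and this replaces chain transitivity by a one-step contraction. The proofs do not use global Lipschitz constants, boundedness of $\lambda$, or conditional independence of the noise, and invertibility takes the place of hyperbolicity.

The scope of the results is otherwise that of the original theorems. Boundedness of the iterates is assumed, and limit cycles are not excluded. Tracking also does not by itself force the iterates to avoid unstable equilibria: without noise, the process started at a non-Nash zero of $\omega$ with $v_0=0$ never moves. An avoidance statement needs a further hypothesis on the noise or the initialization, and we make no such statement here.

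## Appendix A. Counter-example for first-moment noise

This appendix justifies the third point of Section 2.1. It is not used in the proofs above.

**Proposition 6.** *There is an instance satisfying all the printed assumptions of MJS in which, almost surely, the iterates are bounded and the conclusion of Theorem 3 fails for $K=1$.*

**Proof.** Take $f(x,y)=x$ on $\mathbb R^2$, $\lambda\equiv1$, $a_n=(n+1)^{-1}$, $b_n=(n+1)^{-2/3}$, $z_0=v_0=0$, and $M^v\equiv0$. Both $f$ and $\omega$ are smooth and Lipschitz, and there are no critical points. Moreover, $v_n\equiv0$ and $h_1\equiv h\equiv(1/2,0)$.

Let $\xi_n,\eta_n$ be mutually independent Bernoulli variables with means $a_n$ and $2^{-n-1}$, respectively. Let $\sigma_n=1$ if $x_n\ge0$ and $\sigma_n=-1$ otherwise. Set $M^z_{n+1}=(m_{n+1},0)$, where

$$
m_{n+1}=\left(1-2^{n+1}\eta_n\right)\left(\frac{\sigma_n\xi_n}{a_n}-\frac12\right).
$$

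The two factors are independent given $\mathcal F_n$, and the first has mean zero. Hence $\mathbb E[m_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\,|m_{n+1}|\mid\mathcal F_n]\le2\cdot\frac32=3$. Since $M^v\equiv0$, the two noise sequences are conditionally independent. The printed noise assumption therefore holds.

By the Borel–Cantelli lemmas, almost surely $\eta_n=0$ for all large $n$ and $\xi_n=1$ infinitely often. For large $n$ the recursion is then $x_{n+1}=x_n-\sigma_n\xi_n$, so $|x_{n+1}|\le\max(|x_n|,1)$ and the iterates are bounded. Yet they jump by one infinitely often, while the ODE moves by only $a_n/2$ during step $n$. ∎
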